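\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prb}{P}
\DeclareMathOperator{\var}{var}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xh}{\widehat{X}}

\begin{document}

\title{A Short Proof and a Correction of the Distortion Formula for Distributed Quantization Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun and Goyal gave a high-resolution formula for the mean squared error of computing a function from scalar-quantized observations when the sensors may first exchange a few bits, or ``chat.''
We derive it from one equidistribution lemma, without cell-by-cell Taylor estimates.
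For any Lipschitz function, any source density on the unit cube, and any point densities for which the formula is defined and finite, the distortion is asymptotically the formula plus the distortion incurred in abnormally long cells.
The original statement omits the second term and is false as printed: we give an infinitely differentiable counterexample.
The formula has error $o(\kappa^{-2})$, where $\kappa$ is the smallest codebook size, exactly when that term is negligible.
We verify this for point densities bounded away from zero and for the maximum computation network of Sun and Goyal.
When it fails, spreading a vanishing fraction of the codewords uniformly restores the formula.
\end{abstract}

\begin{IEEEkeywords}
Bennett's integral, distributed source coding, high-resolution quantization, side information
\end{IEEEkeywords}

\section{Introduction}

A fusion center that collects quantized measurements often needs only one function of them.
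The sensors should then quantize finely where that function is sensitive, and a few bits from a neighbor can tell a sensor where this is.
Sun and Goyal~\cite{SG} developed a design theory for such \emph{chatting} networks.
It rests on their Theorem~1, which gives the high-resolution distortion in terms of point densities and conditional sensitivities.

That theorem is proved by a reference to the analysis of Misra, Goyal and Varshney~\cite{MGV}, where the function is approximated cell by cell.
Any proof must account for the constant $1/12$, the correlation between different sensors' errors, the correction made by the conditional expectation decoder, and the discontinuities that conditioning on messages creates in the source density.

Our main contribution is a short, self-contained proof in which one lemma settles all four points.
The function is differentiated once, at the source realization itself.
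The proof needs no second derivatives, no continuity of the source density, no Riemann sums, and no separate treatment of cells where the function has a kink.

The proof also exposes a missing hypothesis.
Where a point density approaches zero, a single long cell can dominate the distortion although the formula stays finite, so the printed theorem is false.
Under hypotheses weaker than the printed ones, we prove that the formula is always an asymptotic lower bound, and that it is exact if and only if long cells are negligible.
These statements hold up to $o(\kappa^{-2})$, where $\kappa$ is the smallest codebook size.
They give the ratio form used in~\cite{SG} whenever the formula has order $\kappa^{-2}$, as it does if no sensitivity vanishes almost surely.

Section~\ref{sec:prelim} reviews earlier work and fixes notation.
Section~\ref{sec:perf} proves the theorem and then gives conditions under which long cells can be ignored.
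Section~\ref{sec:max} treats the maximum computation network.
The appendices contain an estimate for point densities with zeros and the counterexample; the proof of the theorem uses neither.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Previous Work}

For one source and the identity function, the formula is Bennett's integral~\cite{Bennett}.
Linder~\cite{Linder} proved it under continuity and tail conditions.
Kreitmeier and Linder~\cite[Proposition~4.2]{KL} proved it for any source density on a compact interval when the point density is bounded away from zero.
Multidimensional companding with locally quadratic distortion is treated in~\cite{LZZ}.

The distributed functional version is~\cite[Theorem~9]{MGV}, and~\cite{SG} invokes its one-bit chatting extension~\cite[Theorem~17]{MGV}.
Sun, Misra and Goyal~\cite{SMG} analyzed the simpler decoder that applies the function to the codewords.
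Their Taylor argument assumes bounded second derivatives, a positive continuous source density, proportional codebook sizes and a tail condition, so it does not cover the maximum.
Cell-by-cell expansions are also used in the recent study of products in~\cite{AKP}.

Closest in method is work of Bouleau~\cite[Proposition~1]{B1},~\cite{B2}.
He finds the mean squared effect of uniform rounding on a $C^1$ Lipschitz function from the \emph{arbitrary functions principle} of Poincar\'e and Hopf: the position of a continuous random variable within a fine cell is asymptotically uniform and independent of the variable.
Lemma~\ref{lem:equi} is a conditional form of that classical principle.
Its proof uses the familiar device of replacing a density by a step function; see, e.g.,~\cite{LZ}.
Asymptotic decorrelation of quantization errors is studied in~\cite{VZ}.
What we add is that the conditional form also disposes of the optimal decoder and the messages, and that it isolates the exact obstruction to the formula.

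\subsection{Quantization}

A \emph{point density} $\lambda$ is a probability density on $\mathbb{R}$, and its distribution function $c$ is the \emph{compressor}.
The $K$-level companding quantizer gives $x\in[0,1]$ the index $k=\max(1,\lceil Kc(x)\rceil)$.
The points of $[0,1]$ that share an index form an interval, called a \emph{cell}, over which $\lambda$ has integral at most $1/K$.
The codeword $\hat x$ is a fixed solution of $c(\hat x)=(k-\frac12)/K$, clipped to $[0,1]$ if necessary; it lies in the cell.
The \emph{offset} of $x$ is
\[
 s=Kc(x)-(k-\tfrac12)\in[-\tfrac12,\tfrac12].
\]

\subsection{High-resolution Theory}

Fix $x\in(0,1)$ with $c'(x)=\lambda(x)>0$.
Since $c$ is monotone, the set $\{y:|c(y)-c(x)|\le 1/K\}$ shrinks to $x$ as $K\to\infty$.
On this set, $x-y=(1+o(1))(c(x)-c(y))/\lambda(x)$ by the definition of the derivative.
Hence
\begin{equation}
 \label{eq:local}
 \text{the cell of $x$ has length } O(1/K),
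 \qquad
 x-\hat x=\frac{s}{K\lambda(x)}+o(1/K).
\end{equation}
We will not need any uniformity in $x$.
Recall that $c'=\lambda$ almost everywhere (Lebesgue) and that a Lipschitz function is differentiable almost everywhere (Rademacher).

We write $\|\cdot\|_p$ for the $L^p$ norm, $\E[Y;G]$ for $\E[Y\one_G]$, and $\simeq$ when the ratio of two quantities tends to~$1$.

\section{Performance of Chatting Networks}
\label{sec:perf}

Sensor $n$ observes the coordinate $X_n$ of $X=(X_1,\dots,X_N)$, and the fusion center wants $g(X)$.
Let $M$ be the collection of all chatting messages.
It may be any random variable with finitely many values, each of positive probability, whose joint law with $X$ is fixed.
Messages that change with the resolution are treated in Section~\ref{sec:graph}.

When $M=m$, Sensor $n$ uses $K_n(m)$ levels and the point density $\lambda_n(\cdot\,|\,m)$, with compressor $c_n(\cdot\,|\,m)$.
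These depend on $M$ only through the messages $M_{\to n}$ that the sensor receives.
We abbreviate $K_n=K_n(M)$ and denote the vectors of codewords and offsets by $\Xh$ and $S$.
Limits are taken along any sequence of codeword allocations with
\[
 \kappa=\min_{n,m}K_n(m)\to\infty .
\]

As in~\cite{SG}, the fusion center can identify the codebooks but need not learn all of $M$.
We therefore let its knowledge be any $\sigma$-field $\F$ that determines the $N$ cells and codewords and is determined by $M$ and the $N$ indices.
The error and the distortion of the conditional expectation decoder are
\[
 e=g(X)-\E[g(X)\,|\,\F],\qquad D=\E[e^2].
\]
Writing $g_n$ for the $n$th partial derivative of $g$, we assume:
\begin{enumerate}
 \item[H1.] The function $g$ is Lipschitz: $|g(x)-g(y)|\le \ell\max_n|x_n-y_n|$.
 \item[H2.] The source $X$ has a density on $[0,1]^N$.
 \item[H3.] For each $n$, $\lambda_n(X_n|M)>0$ almost surely, and $a_n=g_n(X)/\lambda_n(X_n|M)$ is square integrable.
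\end{enumerate}

The conditional sensitivity of~\cite{SG} is given by $\gamma_n^2(X_n|M)=\E[g_n(X)^2\,|\,X_n,M_{\to n}]$, and the distortion predicted there is
\begin{equation}
 \label{eq:B}
 B=\sum_{n=1}^N\E\left[\frac{1}{12K_n^2}\,\frac{\gamma_n^2(X_n|M)}{\lambda_n^2(X_n|M)}\right]=\E[b],
 \qquad\text{where}\quad b=\sum_{n=1}^N\frac{a_n^2}{12K_n^2}.
\end{equation}
The second equality follows by conditioning the $n$th term of $b$ on $(X_n,M_{\to n})$.
Thus H3 says that the formula is defined and finite, which is condition MF3 of~\cite{SG}.
Conditions MF1 and MF2 are stronger than H1 and H2: they add second derivatives outside a Jordan null set and a bounded continuous density.
Theorem~1 of~\cite{SG} asserts $D\simeq B$ under MF1--3.
Appendix~\ref{app:counter} shows that this can fail, because of the following quantity.

\begin{defn}
For $T>0$, the \emph{overload event} $O_T$ occurs when some $X_n$ lies in a cell longer than $T/\kappa$.
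The \emph{overload distortion} is $D_T=\E[e^2;O_T]$.
Overload is \emph{negligible} if
\[
 \lim_{T\to\infty}\ \limsup_{\kappa\to\infty}\ \kappa^2D_T=0 .
\]
\end{defn}

\begin{thm}
\label{thm:main}
Under H1--3,
\begin{equation}
 \label{eq:main}
 \lim_{T\to\infty}\ \limsup_{\kappa\to\infty}\ \kappa^2\,|D-B-D_T|=0 .
\end{equation}
Hence $D\ge B-o(\kappa^{-2})$, and $D=B+o(\kappa^{-2})$ if and only if overload is negligible.
If $\kappa^2B$ is bounded away from zero, then $\liminf D/B\ge1$, and $D\simeq B$ if and only if overload is negligible.
\end{thm}

The condition on $\kappa^2B$ holds for all allocations, however unbalanced, if no profile $\gamma_n(\cdot\,|\,m)$ vanishes almost surely given its incoming messages.
It also holds if $B>0$ and the codebook sizes stay within a constant factor of one another.

The proof uses one lemma.

\begin{lemma}
\label{lem:equi}
Assume H2 and H3.
Let $\varphi$ be a bounded function on $[-\frac12,\frac12]^N$ with integral zero, and let $Y\in L^p$ be a fixed random variable, where $p\in\{1,2\}$.
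Then $\|\E[Y\varphi(S)\,|\,\F]\|_p\to0$.
\end{lemma}

\begin{IEEEproof}
Conditional expectation is a contraction, so we may assume that $\F$ is generated by $M$ and the indices.
Put $U_n=c_n(X_n|M)$.
For each $m$, the compressors carry the density $\prod_n\lambda_n(x_n|m)$ to the uniform density on the cube.
By H2 and H3, the law of $X$ on $\{M=m\}$ is absolutely continuous with respect to this product density.
Therefore the signed measure $\E[Y;M=m,\,U\in\cdot\,]$ has a density $h_m\in L^1([0,1]^N)$.

The atoms of $\F$ are the events $\{M=m,\,U\in\Pi\}$, where $\Pi$ runs over the boxes of the grid with sides $1/K_n(m)$.
On such an atom $S=s(U)$, where $s$ maps $\Pi$ affinely onto $[-\frac12,\frac12]^N$.
So $\varphi(s(u))$ has integral zero over $\Pi$.
For any functions $\bar h_m$ that are constant on the boxes, it follows that
\[
 \|\E[Y\varphi(S)\,|\,\F]\|_1
 =\sum_{m,\Pi}\left|\int_\Pi\big(h_m(u)-\bar h_m(u)\big)\,\varphi(s(u))\,du\right|
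 \le\|\varphi\|_\infty\sum_m\|h_m-\bar h_m\|_1 .
\]
The sides of the boxes tend to zero and continuous functions are dense in $L^1$, so the right side can be made to tend to zero.

This proves the case $p=1$, and hence the case $p=2$ for bounded $Y$.
Any $Y\in L^2$ is within $\epsilon$ of a bounded variable, and this replacement changes the norm in question by at most $\epsilon\|\varphi\|_\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We compare $e$ with the linearized error
\[
 W=\sum_{n=1}^N\frac{a_nS_n}{K_n},
 \qquad\text{which satisfies}\quad
 \kappa|W|\le A:=\sum_{n=1}^N|a_n|\in L^2 .
\]

\emph{Step 1: Moments of $W$.}
The variables $\kappa W$ and $\kappa^2(W^2-b)$ are finite linear combinations, with deterministic coefficients in $[0,1]$, of the terms
\[
 \one_{\{M=m\}}\,a_n\cdot S_n
 \qquad\text{and}\qquad
 \one_{\{M=m\}}\,a_ia_j\cdot(S_iS_j-\delta_{ij}/12),
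\]
respectively.
The functions $s_n$ and $s_is_j-\delta_{ij}/12$ have integral zero, so Lemma~\ref{lem:equi} gives
\begin{equation}
 \label{eq:moments}
 \|\E[W\,|\,\F]\|_2=o(\kappa^{-1}),
 \qquad
 \|\E[W^2-b\,|\,\F]\|_1=o(\kappa^{-2}).
\end{equation}

\emph{Step 2: Short cells.}
Fix $T$, let $G$ be the complement of $O_T$, and put $Z=g(X)-g(\Xh)-W$.
Almost surely, $g$ is differentiable at $X$ and~\eqref{eq:local} applies to every $X_n$, so $\kappa Z\to0$.
On $G$ we have $\kappa|Z|\le \ell T+A$.
Dominated convergence gives $\|Z\one_G\|_2=o(\kappa^{-1})$.
Since $G$ and $g(\Xh)$ are $\F$-measurable,
\[
 (e-W)\one_G=Z\one_G-\E[Z\one_G\,|\,\F]-\E[W\,|\,\F]\,\one_G ,
\]
and each term on the right is $o(\kappa^{-1})$ in $L^2$.
As $\|W\|_2=O(\kappa^{-1})$, the Cauchy--Schwarz inequality yields
\begin{equation}
 \label{eq:short}
 \|(e^2-W^2)\one_G\|_1=o(\kappa^{-2}).
\end{equation}

\emph{Step 3: Long cells.}
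Let $V$ be the supremum, over $n$ and over the sequence of allocations, of $\kappa$ times the length of the cell of $X_n$.
Then $O_T\subseteq\{V>T\}$, and $V<\infty$ almost surely by~\eqref{eq:local}.
Thus
\begin{equation}
 \label{eq:eta}
 \kappa^2\E[W^2;O_T]\le\E[A^2;O_T]\le\eta(T):=\E[A^2;V>T],
\end{equation}
and $\eta(T)\to0$ as $T\to\infty$.

Now apply \eqref{eq:moments}--\eqref{eq:eta} to the identity
$e^2\one_G-b=(W^2-b)+(e^2-W^2)\one_G-W^2\one_{O_T}$.
This gives
\begin{equation}
 \label{eq:key}
 \limsup_{\kappa\to\infty}\ \kappa^2\,\|\E[e^2\one_G-b\,|\,\F]\|_1\le\eta(T).
\end{equation}
Since $\E[e^2\one_G-b]=D-D_T-B$, we obtain~\eqref{eq:main}.
The other assertions follow because $D_T\ge0$ and $\kappa^2B$ is bounded above.
\end{IEEEproof}

\subsection{Conditions on Point Densities}

Negligible overload can often be read off from the point densities.

\begin{cor}
\label{cor:suff}
Assume H1--3.
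Overload is negligible, and so $D=B+o(\kappa^{-2})$, in each of the following cases.
\begin{enumerate}
 \item[(a)] Each $\lambda_n(\cdot\,|\,m)$ is bounded away from zero on a neighborhood in $[0,1]$ of the support of $X_n$ given $M=m$.
 \item[(b)] The fusion center knows $M$.
 Given $M=m$, the density of $X$ lies between two positive constants on some axis-parallel box and vanishes outside it.
 For some constant $C$, each $\lambda=\lambda_n(\cdot\,|\,m)$ satisfies
 \begin{equation}
  \label{eq:reg}
  d\,\lambda(x)\le C\int_{x-d}^{x+d}\lambda(y)\,dy
  \qquad\text{whenever } [x-d,x+d]\subseteq[0,1].
 \end{equation}
\end{enumerate}
Condition~\eqref{eq:reg} holds if $\lambda$ is monotone on $[0,1]$.
It also holds if $\lambda$ is continuous on $[0,1]$, has finitely many zeros there, and is monotone on either side near each zero.
\end{cor}

\begin{IEEEproof}
In case (a), suppose $\lambda\ge\delta$ within distance $r$ of the support.
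If $x$ is in the support and $y$ is in its cell, then $\delta\min(|y-x|,r)\le1/\kappa$.
So $O_T$ has probability zero once $T\ge2/\delta$ and $\kappa>1/(\delta r)$.
The rest is proved in Appendix~\ref{app:zeros}.
\end{IEEEproof}

Even when overload is not negligible, the value $B$ is attained by quantizers with the same limiting point densities.
No hypothesis beyond the printed ones is needed for this.

\begin{cor}
\label{cor:mix}
Assume H1--3, and replace each point density $\lambda$ by $(1-\theta)\lambda+\theta\one_{[0,1]}$.
If $\theta\to0$ slowly enough as $\kappa\to\infty$, the distortion is $B+o(\kappa^{-2})$, with $B$ computed from the original point densities.
\end{cor}

\begin{IEEEproof}
Mark the modified quantities with a superscript $\theta$.
For fixed $\theta\in(0,\frac12]$, we have $|a_n^\theta|\le2|a_n|$, and Corollary~\ref{cor:suff}(a) gives $\kappa^2(D^\theta-B^\theta)\to0$.
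Also $\kappa^2|B^\theta-B|\le\sum_n\|(a_n^\theta)^2-a_n^2\|_1$.
This bound does not involve the allocation, and it tends to zero with $\theta$ by dominated convergence.
A diagonal choice of $\theta$ finishes the proof.
\end{IEEEproof}

\subsection{Don't-Care Intervals}
\label{sec:dontcare}

In~\cite{SG}, intervals on which a sensitivity vanishes are coded separately.
Each of the $L_n=L_n(M)$ such intervals has its own codeword, and the compander has the remaining $K_n-L_n$ levels.
Call a sensor \emph{idle} if its observation lies in one of these intervals and \emph{active} otherwise.
Let $M'$ consist of $M$ and the list of occupied intervals.

Suppose that the fusion center knows $M'$ and that, given each value of $M'$, $g(X)$ is almost surely a Lipschitz function of the active observations.
That function almost surely has the same partial derivatives as $g$, because the gradient of a Lipschitz function vanishes almost everywhere on its zero set.
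Given $M'$, the active sensors form a network without chatting.
If each of these networks satisfies H3 and has negligible overload, then Theorem~\ref{thm:main}, averaged over $M'$, gives
\begin{equation}
 \label{eq:dontcare}
 D=\E\Bigg[\sum_{n\text{ active}}\frac{a_n^2}{12(K_n-L_n)^2}\Bigg]+o(\kappa^{-2}).
\end{equation}

\subsection{Messages Computed from Indices}
\label{sec:graph}

Under conditions C1--4 of~\cite{SG}, the chatting graph is acyclic, and each outgoing message is a function of the sender's index and incoming messages.
The law of $(X,M)$ may then change with the allocation, although $M$ keeps a fixed finite range.

For each $m$, consider the network without chatting that always uses the quantizers assigned to $m$.
Denote its quantities by $e_m$, $b_m$ and $\F_m$, and suppose that it satisfies H1--3 and has negligible overload.
Then~\eqref{eq:key} gives $\|\E[e_m^2-b_m\,|\,\F_m]\|_1=o(\kappa^{-2})$.
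By induction along the graph, the fusion center recovers $M$, and $\{M=m\}$ is a union of atoms of $\F_m$.
Hence $e=e_m$ and $b=b_m$ on this event.
Integrating over it and summing over $m$ again gives $D=B+o(\kappa^{-2})$.

\section{Maximum Computation}
\label{sec:max}

We now check that the correction does not affect the main example of~\cite{SG}.
The sources are independent and uniform on $[0,1]$, and $g(X)=\max_nX_n$.
For a fixed integer $K_c$, Sensor $n>1$ receives the message $k_n=\lceil K_c\max_{i<n}X_i\rceil$; we put $k_1=1$.
The fusion center learns these messages by identifying the codebooks.

Here $\gamma_n^2(x|k)$ is the probability that all other observations are below $x$, given $k_n=k$.
It is nondecreasing in $x$ and vanishes exactly for $x\le(k-1)/K_c$.
So there is one don't-care interval if $k>1$ and none if $k=1$.
Take $\lambda_n\propto\gamma_n^{\,p}$ with $0<p\le1$, which includes the fixed-rate and entropy-constrained designs of~\cite{SG}.

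An idle sensor never holds the maximum, so $g(X)$ is the maximum of the active observations.
Fixing $M'$ amounts to restricting each $X_n$ to an interval, so the conditional law is uniform on a box.
Outside the don't-care interval $\gamma_n/\lambda_n$ is bounded, which gives H3.
Finally, $\lambda_n$ is monotone, so Corollary~\ref{cor:suff}(b) applies.
Thus~\eqref{eq:dontcare} holds.
Every codebook that is used has a positive coefficient, and we conclude that
\[
 D\simeq\sum_{n=1}^N\sum_k\frac{\Prb(k_n=k)}{12\,(K_n(k)-\one_{\{k>1\}})^2}
 \int_{(k-1)/K_c}^1\frac{\gamma_n^2(x|k)}{\lambda_n^2(x|k)}\,dx .
\]

\section{Conclusions}

The distortion formula for chatting networks follows from the equidistribution of offsets within cells and one first-order expansion.
For a Lipschitz function and a source with a density on the cube, a defined and finite formula is always a lower bound up to $o(\kappa^{-2})$.
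It is exact to that order precisely when overload is negligible.
The argument gives no rate of convergence, and it does not address sources with unbounded support.

\appendices

\section{Point Densities with Zeros}
\label{app:zeros}

We prove Corollary~\ref{cor:suff}(b).
Let $u$ be a Lipschitz function on an interval $I$ that vanishes at the midpoint, and let $d(x)$ be the distance from $x$ to the nearer endpoint.
Integration by parts on each half of $I$ gives $\int_Iu^2\le2\int_Id\,|uu'|$.
Cauchy--Schwarz then gives Hardy's inequality $\int_Iu^2\le4\int_I(d\,u')^2$.

The Efron--Stein inequality~\cite[Theorem~3.1]{BLM} states that $\var F\le\sum_n\E[\var(F\,|\,Y_i,\ i\ne n)]$ for a square-integrable function $F$ of independent variables $Y_1,\dots,Y_N$.
Apply it to $g$ under the uniform law on a box $\Pi=\prod_nI_n$, and use Hardy's inequality in each coordinate:
\[
 \min_t\int_\Pi(g(x)-t)^2\,dx\le4\sum_{n=1}^N\int_\Pi d_n(x_n)^2\,g_n(x)^2\,dx .
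\]

Given $M=m$, take $\Pi$ to be the intersection of a product of cells with the box that carries the conditional density.
By~\eqref{eq:reg}, $d_n(x_n)\lambda_n(x_n|m)\le C/\kappa$.
Let $\rho$ bound the ratio of the upper to the lower density bound for every $m$.
The decoder outputs the best constant on each atom of $\F$, so
\[
 \kappa^2\E[e^2;M=m,\,X\in\Pi]\le4C^2\rho\,\E[A^2;M=m,\,X\in\Pi].
\]
Summing over the atoms in $O_T$ and using~\eqref{eq:eta} gives $\kappa^2D_T\le4C^2\rho\,\eta(T)$.
Hence overload is negligible.

It remains to check the two classes of point densities.
If $\lambda$ is monotone, then $\lambda\ge\lambda(x)$ on one half of $[x-d,x+d]$, so~\eqref{eq:reg} holds with $C=1$.
For the second class, choose $r\in(0,1)$ so that $\lambda$ is monotone on either side of each zero up to distance $3r$, and first let $d\le r$.
If $x$ is within $2r$ of a zero, then $\lambda\ge\lambda(x)$ on the half of the interval facing away from that zero.
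Otherwise the interval stays at distance at least $r$ from all zeros, where $\lambda$ lies between two positive constants.
The case $d>r$ follows from the case $d=r$ on replacing $C$ by $C/r$.

\section{A Counterexample to the Printed Statement}
\label{app:counter}

Take $N=1$, no chatting, and $X$ uniform on $[0,1]$.
Let $\psi$ be a $C^\infty$ probability density supported in $[0,1]$.
For $j\ge1$, put $w_j=2^{-j^2}$ and $\psi_j(x)=8^j\psi(8^j(x-2^{-j}))$.
The $\psi_j$ are probability densities supported in the disjoint intervals $J_j=[2^{-j},2^{-j}+8^{-j}]$.
Let $\psi_0(x)=\exp(-1/(x(1-x)))$ on $(0,1)$ and $\psi_0=0$ elsewhere.
Define
\[
 \lambda=\frac1\nu\Big(\psi_0+\sum_{j\ge1}w_j\psi_j\Big),
 \qquad
 g'=\psi_0+\sum_{j\ge1}2^jw_j\psi_j,
 \qquad g(0)=0,
\]
where $\nu$ normalizes $\lambda$.

Both series converge uniformly with all their derivatives.
So $g$ and the compressor are $C^\infty$, and both are strictly increasing on $[0,1]$.
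The ratio $g'/\lambda$ is at most $2^j\nu$ on $J_j$ and equals $\nu$ elsewhere in $(0,1)$.
Therefore
\[
 0<12K^2B=\int_0^1(g'/\lambda)^2\,dx\le\nu^2\Big(1+\sum_{j\ge1}4^j8^{-j}\Big)=2\nu^2 ,
\]
and MF1--3 hold, with no don't-care interval.

For large $j$,
\[
 \nu\,c(2^{1-j})\le\exp(-2^{j-1})+\sum_{i\ge j}w_i\le2w_j .
\]
With $K=\lfloor\nu/(2w_j)\rfloor$, the first cell therefore contains $[0,2^{1-j}]$.
In particular, it contains an interval of length $2^{-j-1}$ on each side of $J_j$.
The increasing function $g$ rises by at least $2^jw_j$ across $J_j$.
Whatever value the decoder outputs on this cell, its error is at least $2^{j-1}w_j$ throughout one of the two intervals.
Since $K\ge\nu/(4w_j)$ for large $j$,
\[
 K^2D\ge\frac{\nu^2}{16w_j^2}\cdot2^{-j-1}\,(2^{j-1}w_j)^2=2^{j-7}\nu^2 .
\]
Thus $D/B\to\infty$ along these codebook sizes.
The example also meets the hypotheses of the univariate statement~\cite[Theorem~6]{MGV}, which needs the same correction.

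\end{document}
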